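# Learning Price Discounts across Reputation Levels: Gap-Dependent Regret with Unknown Arrival Rates and a Known Value of Time

Claude

*Autonomous unpublished manuscript*

A new seller can use price discounts to earn a reputation sooner. Xie, Ma and Lui gave an online algorithm for this task with a logarithmic regret bound. When the target is several stars, their algorithm must be given the arrival rate at every star, and it competes only with the best *fixed* discount. We give an algorithm that competes with the *optimal* mechanism, whose discount changes with reputation. The arrival rates may be unknown as long as they are nondecreasing. The only market-dependent input is the seller's value of time, which cannot be dispensed with.

Suppose that the score has positive drift, and that the inverse drift, the ratio of arrival rates and the ratio of discounts to the unit profit are bounded. For a target score $n$ and $M+1$ discount levels, the normalized regret is then $O(\frac{\ln n}{n}\sum_m 1/\delta_m)$, where $\delta_m$ is the smallest gap of level $m$ over all stars. Each level is thus paid for once, rather than once per star. The same algorithm has regret $O(\sqrt{M\ln n/n})$ for any number of stars. In explicit ranges of the gaps and of $M$, worst-case lower bounds match the first bound up to a constant and the second up to a factor $O(\sqrt{\ln n})$.

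Additional Key Words and Phrases: E-commerce, reputation systems, price discounts, non-stationary bandits, dynamic regret

## 1 INTRODUCTION

A new online store gets few visitors until it has collected ratings, and it collects ratings only by selling. Discounts shorten this ramp-up period at some cost in profit. Xie, Ma and Lui [16] modeled the tradeoff and designed an algorithm that learns a discount from the waiting times between sales. Their main result (Theorem 4.3 there) concerns earning one star, which takes $n$ ratings. It bounds the regret by $O(\frac{\ln n}{n}\sum_m 1/\Delta_m)$, where $\Delta_m$ is the gap of a suboptimal discount level. Their Theorem 6.2 extends the bound to several stars and noisy ratings.

This extension has two limitations. First, its benchmark is the best fixed discount, which can fall short of the optimal mechanism by a constant however large $n$ is. Second, the algorithm needs the undiscounted sales rate at every star, which a new store has had no chance to measure.

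The challenge is to remove both limitations without learning everything again at each star. A short wait may be due to an effective discount or to a better reputation, and the two explanations call for different discounts. Restarting a bandit algorithm at each star separates them, but it adds up the exploration cost over all stars. Our contributions are as follows.

- We design an algorithm that needs only the seller's value of time and competes with the optimal mechanism. Its regret bound has one term per discount level and no sum over stars (Theorem 6.1). It requires nondecreasing arrival rates, a crude bound on their ratio, and ratings with positive drift.
- Under the boundedness conditions in the abstract, we obtain the rates $O(\frac{\ln n}{n}\sum_m1/\delta_m)$ and $O(\sqrt{M\ln n/n})$. Running the algorithm on a subset of the levels gives $O((\ln n/n)^{1/3})$ for every $M$. The constants do not depend on the number of stars (Corollary 6.2).
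- We prove lower bounds for one star with a known rate (Theorem 4.1). In the ranges they cover, many stars with unknown rates cost only a constant factor more in the gap-dependent worst case, and at most $O(\sqrt{\ln n})$ more in the gap-free case.
- We show that a fixed discount, or ignorance of the value of time, can force constant regret (Proposition 5.1).

The gain is for multiple stars. For one star we recover the order of the bound in [16], with a large constant, and we do not improve on kl-UCB [5].

Sections 2 and 3 give the model and the objective. Section 4 treats one star, Section 5 multiple stars, and Section 6 noisy ratings. Section 7 discusses related work and Section 8 concludes. Proofs are in the Appendix.

## 2 SYSTEM MODEL

We use the model of [16]. A product has price $p$ and unit profit $u>0$. Table 1 lists the main symbols.

**Table 1. Main Notations**

| Symbol | Meaning |
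|---|---|
| $s$, $n$ | target number of stars and target score |
| $d_m$, $P_m$ | discount rate and purchase probability at level $m$ |
| $\lambda_k$ | buyers' arrival rate at $k$ stars |
| $\gamma$, $\nu$ | drift of the score and effective length of the ramp-up |
| $\alpha$, $v$ | balance factor and value of time |
| $\beta$ | largest weighted profit loss |
| $f_k(m)$, $\delta_{k,m}$ | cost and gap of level $m$ at $k$ stars |
| $\sigma_k$, $\delta_m$ | smallest positive gap at $k$ stars and overall gap of level $m$ |

### 2.1 Reputation System Model

The score starts at $0$. Each sale changes it by $+1$, $0$ or $-1$ with probabilities $P^+$, $P^0$ and $P^-$. These ratings are independent of each other, of the arrivals and of the discounts. We assume
$$\gamma\triangleq P^+-P^->0.$$
Given integer thresholds $0<n_1<n_2<\cdots$, the number of stars $\mathcal S(r)$ at score $r$ is the number of thresholds that are at most $r$.

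### 2.2 Buyers' Arrival Model

The discount rates are $0=d_0<d_1<\cdots<d_M$. The purchase probabilities $0<P_0<\cdots<P_M\le1$ and the arrival rates $0<\lambda_0\le\lambda_1\le\cdots$ are unknown.

Before sale $i$, at score $r_i$, a mechanism $\mathcal M$ chooses a level $m_i$ from the past data. The wait $w_i$ for that sale is exponential with rate $\lambda_{\mathcal S(r_i)}P_{m_i}$.

### 2.3 Ramp-Up Time

The seller aims for $s$ stars, that is, for the score $n\triangleq n_s\ge2$. Let $N$ be the number of sales until this score is first reached. Let $T(s,\mathcal M)$ and $G(s,\mathcal M)$ be the time and the profit up to that moment, and write $T(s)$ and $G(s)$ when no discount is offered. Wald's identity gives $\mathbb E[N]=n/\gamma$ and $\mathbb E[G(s)]=un/\gamma$.

*Definition 2.1.* The *effective length* of the ramp-up is $\nu\triangleq\gamma\lambda_0P_0\,\mathbb E[T(s)]$.

Every undiscounted wait has mean between $1/(\lambda_{s-1}P_0)$ and $1/(\lambda_0P_0)$. Hence
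$$n\lambda_0/\lambda_{s-1}\le\nu\le n. \tag{1}$$

## 3 DESIGN OBJECTIVE

### 3.1 Metrics

For a balance factor $\alpha$, the objective of [16] is
$$z(s,\mathcal M)=\alpha\,\frac{\mathbb E[T(s)]-\mathbb E[T(s,\mathcal M)]}{\mathbb E[T(s)]}-(1-\alpha)\,\frac{\mathbb E[G(s)]-\mathbb E[G(s,\mathcal M)]}{\mathbb E[G(s)]}.$$
We take $0<\alpha<1$, since level $0$ is always optimal for $\alpha=0$ and level $M$ for $\alpha=1$.

*Definition 3.1.* Let $\mathcal M^*$ maximize $z$ with full knowledge of the market. The *regret* of $\mathcal M$ is $\operatorname{Reg}(\mathcal M)\triangleq z(s,\mathcal M^*)-z(s,\mathcal M)$.

### 3.2 Design Tradeoffs

Put
$$v\triangleq\frac{\alpha}{1-\alpha}\,\frac{\mathbb E[G(s)]}{\mathbb E[T(s)]},\qquad \kappa\triangleq\frac{1-\alpha}{\mathbb E[G(s)]},\qquad \beta\triangleq(1-\alpha)\frac{pd_M}{u}.$$
Conditioning each wait on the past gives
$$z(s,\mathcal M)=\alpha-\kappa\,\mathbb E\sum_{i=1}^N f_{\mathcal S(r_i)}(m_i),\qquad f_k(m)\triangleq\frac{v}{\lambda_kP_m}+pd_m. \tag{2}$$
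Discounts do not affect the sequence of scores, so $\mathcal M^*$ minimizes $f_k$ whenever the seller has $k$ stars. Also, every mechanism has regret at most $\alpha+\beta$.

We call $v$ the seller's *value of time*: it is the profit she would give up to finish one time unit earlier. **We assume that $v$ is known.** She may choose it directly, which amounts to choosing $\alpha$. It can also be computed from the rates and rating probabilities that [16] estimates from platform data.

*Definition 3.2.* For $0\le k<s$, the *gap* of level $m$ at $k$ stars is
$$\delta_{k,m}\triangleq\min\Big\{1,\ \ln\frac{f_k(m)}{\min_j f_k(j)}\Big\}.$$
Let $\sigma_k$ be the smallest positive gap at $k$ stars, with $\sigma_k=1$ if there is none. Define
$$\delta_m\triangleq\min_{0\le k<s}\max\{\delta_{k,m},\sigma_k\}\in(0,1].$$
For $\eta\in(0,1]$, let $\omega(\eta)$ be the fraction of $\mathbb E[T(s)]$ spent at stars $k$ with $\sigma_k<\eta$.

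In this definition an optimal level is assigned the gap of the runner-up.

## 4 RAMPING UP ONE STAR

We first record what is unavoidable in the easiest case, with one star and a known rate.

**Theorem 4.1.** *Let $s=1$, $P^+=1$, $\alpha=1/2$, $p=2u$ and $d_m=m/(4M)$, and let $0<\epsilon\le1/(8M)$. There are $M+1$ markets with the same known $\lambda_0$ and $P_0$, each with $\min_m\delta_m\ge\epsilon/2$, such that every mechanism, even a randomized one, satisfies in at least one of them*
$$\operatorname{Reg}(\mathcal M)\ge\frac{M}{60\,n\epsilon}\ln\Big(1+\frac{n\epsilon^2}{M}\Big).$$

*Remark.* The theorem has three consequences.

- If $\epsilon\ge n^{c}\sqrt{M/n}$ for a fixed $c>0$, the bound is $\Omega(M\ln n/(n\epsilon))$.
- If $M\le n^{1/3}/4$, the choice $\epsilon=\sqrt{M/n}$ gives $\Omega(\sqrt{M/n})$.
- For $n\ge64$ and $M=\lfloor n^{1/3}/4\rfloor$, this is $\Omega(n^{-1/3})$.

The same bounds hold for any number of stars, because all stars may have the same rate.

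## 5 RAMPING UP MULTIPLE STARS

In this section $P^+=1$, so there are exactly $n$ sales. We call sale $t$ *round* $t$.

### 5.1 The Limits of a Fixed Discount Level

**Proposition 5.1.** *For every even $n$ there are two markets with $s=2$ and $M=1$, differing only in $\lambda_1$ and hence in $v$, with the following properties. In one of them, every fixed level has regret at least $1/32$. Any mechanism that receives the same input in both has regret at least $1/64$ in one of them.*

So vanishing regret requires both a changing discount and some information such as $v$.

### 5.2 Extracting Features of the Transaction Data

Let $X_t=\ln(vw_t)+\chi$, where $\chi$ is Euler's constant. This is an unbiased estimate of the logarithm of the mean waiting cost in round $t$. Fix an integer
$$L\ge\max\Big\{4\ln n,\ \tfrac1{32}\ln\frac{\lambda_{s-1}}{\lambda_0}\Big\}. \tag{3}$$
The default $L=\lceil4\ln n\rceil$ is valid whenever $\lambda_{s-1}/\lambda_0\le n^{128}$. For *stages* $\ell=0,1,\ldots$, put
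$$\epsilon_\ell=2^{-\ell},\qquad N_\ell=256\,L\,4^\ell .$$

Block $b$ consists of rounds $3b-2$, $3b-1$ and $3b$. In these rounds the algorithm offers an *incumbent*, an *anchor* and a *probe*, in that order.

**The incumbent.** The incumbent $h$ starts at $M$ and only moves down. Arrival rates only grow, so past waits give an upper confidence bound on its current waiting cost. Before block $b$, let
$$\bar y=\min_k\ \exp\Big(\frac1k\sum_{j=b-k}^{b-1}X_{3j-2}+\sqrt{8L/k}\Big). \tag{4}$$
The minimum is over all $k\ge2L$ such that blocks $b-k,\ldots,b-1$ had the current incumbent. If there is no such $k$, then $\bar y=\infty$.

**The anchor and the probe.** The difference $X_{3b}-X_{3b-1}$ cancels the unknown arrival rate, apart from its change within the block. Stage $\ell$ keeps an anchor $a_\ell$ and, for each probe $m$, a list $\Gamma_\ell(m)$ of such differences. A list is *full* when it has $N_\ell$ entries, and $\hat\phi_\ell(m)$ is then its average. When the lists of $h$ and $m$ are full, the estimated advantage of $m$ over $h$ is
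$$\hat D_\ell(m)=\ln\frac{\bar y+pd_h}{\bar y\,e^{\hat\phi_\ell(m)-\hat\phi_\ell(h)}+pd_m}. \tag{5}$$
For $\bar y=\infty$ we take the limit, $\hat\phi_\ell(h)-\hat\phi_\ell(m)$.

### 5.3 Inferring the Optimal Discount Levels

An anchor has to be replaced when it becomes too expensive, and its lists are then discarded. If the incumbent served as the anchor, a level might be measured $M$ times at each accuracy. Algorithm 1 instead picks the *lowest level that has ever reached the stage*. A lower discount only gains on a higher one as reputation grows, so this anchor stays affordable until the incumbent moves below it. As a result, each level is measured at most twice per stage.

**ALGORITHM 1:** Online Discount Algorithm for Ramping Up $s$ Stars

```
Require: n, v, p, d_0, ..., d_M, L
 1: h ← M; for every ℓ: a_ℓ ← ∞, e_ℓ ← ∞, all lists Γ_ℓ(m) empty
 2: for b = 1 to ⌈n/3⌉ do                        (stop after round n)
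 3:     compute ȳ by (4); ℓ ← 0; C_0 ← {0, ..., h}
 4:     e_ℓ ← min{e_ℓ, min C_ℓ}
 5:     if a_ℓ > h then a_ℓ ← e_ℓ and empty every list of stage ℓ
 6:     if Γ_ℓ(m) is not full for some m in C_ℓ then
 7:         take the least such m and offer h, a_ℓ, m in block b
 8:         append X_{3b} − X_{3b−1} to Γ_ℓ(m)
 9:     else if D̂_ℓ(m) > ε_ℓ for some m in C_ℓ then h ← h − 1; go to 3
10:     else C_{ℓ+1} ← {m in C_ℓ : D̂_ℓ(m) ≥ −ε_ℓ}; ℓ ← ℓ + 1; go to 4
11: end for
```

We call a pass from line 3 to line 8 or 9 a *scan*. Since $\hat D_\ell(h)=0$, the incumbent belongs to every $C_\ell$, and line 9 never fires when $h=0$. Stage $\ell$ can be passed only after $N_\ell$ blocks, so every scan ends. The *stage of a block* is the value of $\ell$ in line 7.

**Theorem 5.2.** *Let $P^+=1$ and let $L$ satisfy (3). With probability at least $1-6n^{-2}$, the following holds for all $x\in(0,1]$. The number of rounds in which Algorithm 1 offers a level whose gap at the current star is at least $x$ is at most*
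$$K_0L\sum_{m=0}^M\frac1{\max\{\delta_m,x\}^2},\qquad K_0=1.5\times10^6 .$$

## 6 HUMAN FACTORS

### 6.1 Online Discount Algorithm Under Human Factors

With noisy ratings the score can fall, so the arrival rate is no longer monotone in time. It is still monotone along the *first* visits to the scores $0,1,\ldots,n-1$. We learn from those visits only.

**ALGORITHM 2:** Online Discount Algorithm $\widehat{\mathcal M}$

```
Before each sale, at score r:
1: if r ≥ 0 and no sale has been made at score r then
2:     run round r + 1 of Algorithm 1 and store the level offered as π(r)
3: else offer π(max{r, 0}) and ignore the observed wait
```

For $P^+=1$ this is Algorithm 1.

### 6.2 Regret Against the Optimal Mechanism

The following is our main result. We have not optimized its constant.

**Theorem 6.1.** *Suppose that the arrival rates are nondecreasing, $\gamma>0$, $v$ is known and $L$ satisfies (3). For every number of stars, all thresholds and every $\eta\in(0,1]$,*
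$$\operatorname{Reg}(\widehat{\mathcal M})\le2\alpha\eta\,\omega(\eta)+\frac{10^7L}{\nu}\sum_{m=0}^M\Big(\frac{\alpha}{\max\{\delta_m,\eta\}}+\beta\Big)+\frac{(\alpha+\beta)P^-}{\gamma\nu}.$$
*The algorithm does not depend on $\eta$. For $\eta=\min_m\delta_m$ the first term vanishes.*

**Corollary 6.2.** *In Theorem 6.1, let $L$ be the least integer satisfying (3), and suppose that $\beta$, $1/\gamma$ and $\lambda_{s-1}/\lambda_0$ are bounded by a constant. The constants in (a)–(c) depend only on that bound.*

*(a) $\operatorname{Reg}(\widehat{\mathcal M})=O\big(\frac{\ln n}{n}\sum_m1/\delta_m\big)$.*

*(b) $\operatorname{Reg}(\widehat{\mathcal M})=O\big(\sqrt{M\ln n/n}\big)$.*

*(c) When run on a suitable subset of the levels, chosen in advance, $\widehat{\mathcal M}$ has regret $O((\ln n/n)^{1/3})$ against the optimal mechanism on all levels.*

*(d) Let every score be its own star, with $n_k=k$ and $\lambda_k=\Lambda(k/n)$. Here $\Lambda$ is a fixed, unknown, positive $C^1$ function on $[0,1]$ with $\Lambda'>0$. If $\alpha$, $p$, $u$, the levels and all probabilities are fixed as $n\to\infty$, then $\operatorname{Reg}(\widehat{\mathcal M})=O((\ln n/n)^{2/3})$, with a constant that depends on these data.*

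*Remark (tightness).* In the ranges listed after Theorem 4.1, part (a) is tight up to a constant in the worst case over markets with gaps at least $\epsilon/2$. Parts (b) and (c) are tight up to factors of order $(\ln n)^{1/2}$ and $(\ln n)^{1/3}$. We do not claim optimality for each individual market.

*Remark (one star).* Let $s=1$ and $P^+=1$, and suppose the optimal level $m^*$ is unique. The gaps used in [16] are $\Delta_m=n\kappa(f_0(m)-f_0(m^*))$. Since $n\kappa f_0(m^*)\le\alpha$, we have $\delta_m\ge\Delta_m/(\alpha+\Delta_m)$ for $m\ne m^*$. Theorem 6.1 therefore gives
$$O\Big(\frac{\ln n}{n}\sum_{m\ne m^*}\Big(\frac{\alpha^2}{\Delta_m}+\alpha+\beta\Big)\Big),$$
which has the form of Theorem 4.3 of [16].

*Remark (effective length).* Theorem 6.2 of [16] is stated in terms of the number of sales rather than $\nu$. That form cannot hold uniformly in the rates. For $\alpha=1$ and $P^+=1$, the undiscounted first sale of the algorithm in [16] already costs $(1-P_0/P_M)/\nu$. If $n_1$ is fixed and $\lambda_1/\lambda_0\ge n$, then $\nu\le n_1+1$, so this cost does not vanish as $n$ grows.

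## 7 RELATED WORK

**Discounts and reputation.** The model and the objective are those of Xie, Ma and Lui [16]. Xie, Li and Lui [15] later studied a related profit-maximization problem. They proved that its optimal discount is monotone and that a Q-learning algorithm converges.

**Bandits with shared structure.** If the rates are known, a wait observed at one star can be rescaled to any other. This is the cross-learning setting of Balseiro et al. [4], whose bounds do not grow with the number of contexts. The rescaling is unavailable when the rates are unknown. Lykouris et al. [12] allow an unknown common multiplier, and Krishnamurthy et al. [10] an unknown common shift. In both models the common factor leaves the best arm unchanged. Here it multiplies only part of the cost, so it moves the optimum.

**Non-stationary bandits.** Arbitrary unannounced changes rule out logarithmic regret [8]. Seznec et al. [13] recover it for decaying rewards, but pay on every stationary segment. The bounds in [1, 14] grow with the number of switches of the best arm, which here can be $\min\{M,s-1\}$. Taking logarithms makes the waits a linear model, but that model has $M+s$ parameters, and linear-bandit bounds such as [2] grow with the dimension.

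Table 2 gives the orders of these guarantees in our normalization, under the conditions of Corollary 6.2. The general bandit results are transferred without accounting for unbounded waits.

**Table 2. Regret for Multiple Stars**

| Method | Needs the rates | Benchmark | Regret |
|---|---|---|---|
| Xie et al. [16] | yes | fixed level | $\frac{\ln n}{n}\sum_m1/\Delta_m$ |
| Cross-learning [4] | yes | optimal | $\tilde O(\sqrt{M/n})$ |
| UCB [3] restarted at each star | no | optimal | $\frac{\ln n}{n}\sum_k\sum_{m:\delta_{k,m}>0}1/\delta_{k,m}$ and $\tilde O(\sqrt{sM/n})$ |
| Switching bandits [1, 14] | no | optimal | $\tilde O(\sqrt{M\min\{M,s\}/n})$ |
| This article | no | optimal | $\frac{\ln n}{n}\sum_m1/\delta_m$ and $\sqrt{M\ln n/n}$ |

**Borrowed techniques.** The scan through accuracy stages follows [2] and successive elimination [7]. The minimum over windows in (4) is the device of [13]. Counting errors at all accuracies simultaneously is the uniform-PAC viewpoint of [6]. The rounding in Corollary 6.2(c), and its exponent, go back to [9]. Theorem 4.1 is a standard change of measure [11]. To our knowledge, the new parts are the anchor rule and the argument that charges all tracking delay to discount levels rather than to stars.

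## 8 CONCLUSION

A seller who knows her value of time can compete with the optimal discount mechanism without knowing the arrival rates, provided that they are nondecreasing and her score drifts upward. Under the boundedness conditions of Corollary 6.2, the regret has the same form as for one star with a known rate. The results are theoretical, and the constants would have to be reduced for practical use. Sharp constants and the logarithmic factors in the gap-free bounds remain open.

## APPENDIX

Throughout, $\theta_m=P_0/P_m$ and $c_m=pd_m$. Thus $\theta_m$ decreases from $1$, and $c_m$ increases from $0$.

**Proof of Theorem 4.1.** Take $P_0=1/4$. In market $0$, let $\theta_m=1-\frac m{2M}+\epsilon$ for $m\ge1$. Market $j\ge1$ differs only in that $\theta_j=1-\frac j{2M}-\epsilon$. Since $\epsilon\le1/(8M)$, each sequence is strictly decreasing and lies in $[3/8,1]$, so all markets are valid.

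We have $\kappa f_0(m)=(\theta_m+\frac m{2M})/(2n)$. In units of $1/(2n)$, level $0$ costs $1$, level $j$ in market $j\ge1$ costs $1-\epsilon$, and every other level costs $1+\epsilon$. So all positive gaps are at least $\ln(1+\epsilon)\ge\epsilon/2$.

Let $R$ be the largest regret over these markets, and let $Z_j$ count the sales at level $j$. Market $0$ gives $\frac{\epsilon}{2n}\sum_{j\ge1}\mathbb E_0Z_j\le R$. Hence some $j\ge1$ has $\mathbb E_0Z_j\le2nR/(\epsilon M)$.

The ratio $\varrho$ of the mean waits at level $j$ in markets $0$ and $j$ lies in $[1,1+16\epsilon/3]$. The Kullback–Leibler divergence between the two exponential laws is
$$\varrho-1-\ln\varrho\le(\varrho-1)^2/2\le15\epsilon^2 .$$
By the chain rule [11, Lemma 15.1], the laws of the two histories satisfy
$$\mathrm{KL}(\mathbb P_0,\mathbb P_j)\le15\epsilon^2\,\mathbb E_0Z_j\le y,\qquad y\triangleq30n\epsilon R/M .$$
The Bretagnolle–Huber inequality [11, Theorem 14.2] states that $\mathbb P_0(F)+\mathbb P_j(F^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0,\mathbb P_j)}$ for every event $F$. Therefore
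$$2R\ge\frac\epsilon4\big(\mathbb P_0[Z_j>n/2]+\mathbb P_j[Z_j\le n/2]\big)\ge\frac\epsilon8e^{-y}.$$
This gives $ye^y\ge n\epsilon^2/M$. Since $e^{2y}-1\ge ye^y$, we obtain $y\ge\frac12\ln(1+n\epsilon^2/M)$, which is the claim. □

**Proof of Proposition 5.1.** Take $\alpha=1/2$, $n_1=n/2$, $P_1=2P_0$ and $pd_1=5u/8$. Then $\kappa=1/(2un)$.

- If $\lambda_1=\lambda_0$, then $v=u\lambda_0P_0$ and $(f_0(0),f_0(1))=(u,\,9u/8)$.
- If $\lambda_1=3\lambda_0$, then $v=\frac32u\lambda_0P_0$, $(f_0(0),f_0(1))=(12u/8,\,11u/8)$ and $(f_1(0),f_1(1))=(4u/8,\,7u/8)$.

In the second market, each fixed level loses at least $u/8$ on $n/2$ sales. Its regret is at least $\kappa nu/16=1/32$.

A mechanism with the same input behaves identically in law during the first $n/2$ sales of both markets. Each of these choices loses $u/8$ in one of the two markets. So the two regrets sum to at least $1/32$. □

**Notation for Algorithm 1.** Let $A_t=v/(\lambda_{\mathcal S(t-1)}P_0)$, a nonincreasing sequence. If necessary, complete the last block by fictitious rounds with $A_t=A_n$. Level $m$ costs $A_t\theta_m+c_m$ in round $t$, and we write $x_t(m)$ for its gap in that round. The observations are
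$$X_t=\ln(A_t\theta_{m_t})+\xi_t,\qquad \xi_t=\ln E_t+\chi,$$
where the $E_t$ are independent standard exponential variables. For $a\in(0,\infty]$ put
$$D_a(j,m)=\ln\frac{a\theta_j+c_j}{a\theta_m+c_m},$$
taking the limit when $a=\infty$. In a scan with incumbent $h$, write $\bar A=\bar y/\theta_h$.

Lemmas 1–6 and the proof of Theorem 5.2 hold for any $v>0$, with the gaps defined by that $v$.

**Lemma 1.** *If $j\ge m$ and $a\le a'\le\infty$ with $a$ finite, then $0\le D_a(j,m)-D_{a'}(j,m)\le\ln(a'/a)$.*

*Proof.* The derivative of $D_a(j,m)$ with respect to $\ln a$ is
$$\frac a{a+c_j/\theta_j}-\frac a{a+c_m/\theta_m}. \tag{6}$$
It lies in $[-1,0]$, because $c_j/\theta_j\ge c_m/\theta_m$. □

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-6n^{-2}$ on which the following hold in every scan before every block $b$.*

*(i) $\bar A\ge A_t$ for all $t\ge3b-2$.*

*(ii) $\bar A\le A_{3(b-k)-2}\,e^{2\sqrt{8L/k}}$ for every $k$ allowed in (4).*

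*(iii) Every estimate computed in the scan satisfies $|\hat D_\ell(m)-D_{\bar A}(h,m)|\le\epsilon_\ell$.*

*Proof.* For $|\tau|\le1/2$, the power series of the log-gamma function gives
$$\ln\mathbb Ee^{\tau\xi_t}=\sum_{j\ge2}\frac{\zeta(j)(-\tau)^j}{j}\le\frac{\zeta(2)\tau^2}{2(1-|\tau|)}\le2\tau^2 .$$
Consider variables $\xi_t$ selected by a rule that decides on each before it is observed. Let $W$ be their running sum and $J$ their number so far. Then $\exp(\pm\tau W-2\tau^2J)$ are nonnegative supermartingales, and each ever exceeds $e^L$ with probability at most $e^{-L}$. For a given $k\ge2L$, take $\tau=\sqrt{L/(2k)}$. This yields
$$\mathbb P\big[k\text{ variables are selected, and their average exceeds }\sqrt{8L/k}\text{ in absolute value}\big]\le2e^{-L}. \tag{7}$$

Apply (7) to the variables $\xi_{3j-2}$ over each interval of at least $2L$ blocks. There are at most $n^2$ such intervals.

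Next, for each block, consider the list that receives its first entry in that block, if there is one, and follow it until it is full or emptied. Its stage is known before that block. Whether a later block feeds it is decided before that later block. So (7) applies, with $k=N_\ell$, to its anchor noises and to its probe noises. This gives at most $2n$ further applications.

Let $\mathcal E$ be the event that none of these deviations occurs. Its complement has probability at most $(2n^2+4n)e^{-L}\le6n^{-2}$.

Parts (i) and (ii) follow from (4) and the monotonicity of $A_t$. For (iii), an entry of $\Gamma_\ell(m)$ made in block $j$ equals
$$\ln(\theta_m/\theta_{a_\ell})-\ln(A_{3j-1}/A_{3j})+\xi_{3j}-\xi_{3j-1}.$$
The terms $\ln(A_{3j-1}/A_{3j})$ are nonnegative. By (3), they sum to at most $\ln(A_1/A_n)\le32L$. Hence a full list satisfies
$$\big|\hat\phi_\ell(m)-\ln(\theta_m/\theta_{a_\ell})\big|\le2\sqrt{\frac{8L}{N_\ell}}+\frac{32L}{N_\ell}=\frac{\epsilon_\ell}{\sqrt8}+\frac{\epsilon_\ell^2}{8}\le\frac{\epsilon_\ell}2 .$$
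All lists of a stage share the same anchor. So $\hat\phi_\ell(m)-\hat\phi_\ell(h)$ is within $\epsilon_\ell$ of $\ln(\theta_m/\theta_h)$. Substituting this in (5) gives (iii). □

Lemmas 3, 4 and 6 are stated on the event $\mathcal E$.

**Lemma 3.** *Let $h$ be the incumbent of block $b$. In every round $t\ge3b-2$, all optimal levels are at most $h$. Over these rounds $x_t(h)$ is nondecreasing.*

*Proof.* Suppose line 9 removes a level $j$. By Lemma 2(iii), some $m<j$ has $D_{\bar A}(j,m)>0$. By Lemmas 1 and 2(i), $D_{A_t}(j,m)>0$ in all remaining rounds, so $j$ is never optimal again.

It follows that $x_t(h)=\min\{1,\max_{m\le h}D_{A_t}(h,m)\}$. This is nondecreasing in $t$ by Lemma 1. □

**Lemma 4.** *(i) If a scan with incumbent $h$ reaches stage $\ell\ge1$, then $D_{\bar A}(h,j)\le4\epsilon_\ell$ for all $j\le h$.*

*(ii) Suppose block $b$ has incumbent $h$ and stage $\ell$, and let $m$ be its anchor or its probe. Then $x_t(m)\le x_t(h)+8\epsilon_\ell$ in all three rounds $t$ of the block.*

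*Proof.* (i) If $j\in C_{\ell-1}$, then $\hat D_{\ell-1}(j)\le\epsilon_{\ell-1}$, because line 9 did not fire. So $D_{\bar A}(h,j)\le2\epsilon_{\ell-1}=4\epsilon_\ell$. Otherwise $j$ was dropped by line 10 earlier in the same scan, and Lemma 2(iii) gives $D_{\bar A}(h,j)<0$.

(ii) The case $\ell=0$ is trivial, since gaps are at most $1$. Let $\ell\ge1$. We have $m\le h$. Moreover, $m$ belonged to $C_\ell$ in the current scan or in an earlier one. Let $h'\ge h$ and $\bar A'$ refer to that scan.

Line 10 and Lemma 2(iii) give $D_{\bar A'}(h',m)\ge-4\epsilon_\ell$. Part (i) gives $D_{\bar A'}(h',h)\le4\epsilon_\ell$. Subtracting, we get $D_{\bar A'}(h,m)\ge-8\epsilon_\ell$.

Since $h\ge m$ and $A_t\le\bar A'$, Lemma 1 yields $D_{A_t}(h,m)\ge-8\epsilon_\ell$. This is the claim before truncation at $1$, and truncation preserves it. □

**Lemma 5.** *At most $2N_\ell$ blocks have stage $\ell$ and probe $m$.*

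*Proof.* Divide the run into periods separated by the resets of stage $\ell$ in line 5. In one period, $m$ is the probe at this stage at most $N_\ell$ times.

Consider the first period in which $m$ is such a probe. From then on $e_\ell\le m$, so the anchor of the next period is at most $m$. That next period ends only when the incumbent is below its anchor, and hence below $m$. After that, $m$ belongs to no set $C_\ell$. So $m$ is the probe in at most two periods. □

For a block $b$ with incumbent $h$ and stage $\ell$, put $g_b=x_{3b}(h)$. Call the block *late* if $g_b>16\epsilon_\ell$.

**Lemma 6.** *For every level $h$ and integer $i\ge0$, at most $128L4^i+1$ late blocks have incumbent $h$ and $2^{-i}\le g_b<2^{1-i}$.*

*Proof.* Let $b_0$ be the first block with incumbent $h$ and $g_{b_0}\ge2^{-i}$. By Lemma 3, some $j\le h$ has $D_{A_{3b_0}}(h,j)\ge2^{-i}$.

Put $k=128L4^i$, and consider a block $b>b_0+k$ with incumbent $h$ and stage $\ell$. The $k$ blocks before $b$ come after $b_0$ and have incumbent $h$. In the last scan before block $b$, Lemma 2(ii) therefore gives $\bar A\le A_{3b_0}\exp(2^{-i-1})$. By Lemma 1,
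$$D_{\bar A}(h,j)\ge2^{-i-1}.$$
If $\ell\ge1$, Lemma 4(i) now gives $2^{-i}\le8\epsilon_\ell$. The same inequality is trivial for $\ell=0$. So if $g_b<2^{1-i}$, then $g_b<16\epsilon_\ell$ and the block is not late. Only blocks $b_0,\ldots,b_0+k$ can therefore be counted. □

**Proof of Theorem 5.2.** Work on $\mathcal E$. Consider a block $b$ in which some round offers a level with positive gap. Let it have incumbent $h$, stage $\ell$ and probe $m$. By Lemmas 3 and 4(ii), each of its three levels has gap at most $g_b+8\epsilon_\ell$ in each of its three rounds. We label the block as follows.

- *If the block is not late, its label is $(m,\ell)$.* All these gaps are at most $24\epsilon_\ell$. In a round where the offered level has positive gap, both the smallest positive gap and the gap of $m$ are at most $24\epsilon_\ell$. Hence $\delta_m\le24\epsilon_\ell$.
- *If the block is late, its label is $(h,i)$, where $2^{-i}\le g_b<2^{1-i}$.* All these gaps are below $\frac32g_b<3\cdot2^{-i}$. Since $g_b$ is a positive gap of $h$, we have $\delta_h\le g_b<2^{1-i}$.

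So a block with label $(j,i)$ that contains a round with gap at least $x$ satisfies
$$\max\{\delta_j,x\}\le24\cdot2^{-i}.$$
By Lemmas 5 and 6, the label $(j,i)$ is used at most $512L4^i+128L4^i+1\le641L4^i$ times. Each block has three rounds. Summing the geometric series in $i$, the number of rounds with gap at least $x$ is at most
$$3\cdot641L\cdot\frac43\sum_{j=0}^M\frac{24^2}{\max\{\delta_j,x\}^2}\le K_0L\sum_{j=0}^M\frac1{\max\{\delta_j,x\}^2}.\qquad\square$$

**Proof of Theorem 6.1.** *Reduction to Algorithm 1.* The score rises by at most one per sale, so the first visits to $0,\ldots,n-1$ occur in order. Generate the wait at the first visit to score $t-1$ from a standard exponential variable $E_t$, independent of all ratings. Algorithm 1 then sees exactly the process analyzed above, and the levels $\pi(0),\ldots,\pi(n-1)$ are independent of the ratings.

Let $V(r)$ be the expected number of sales at score $r$. Let $\rho_t$ be the cost of $\pi(t-1)$ in round $t$ minus the optimal cost. Negative scores have zero stars and use $\pi(0)$. By (2) and independence,
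$$\operatorname{Reg}(\widehat{\mathcal M})=\kappa\,\mathbb E\sum_{t=1}^nV(t-1)\rho_t+\kappa\,\mathbb E[\rho_1]\sum_{r<0}V(r). \tag{8}$$

*Visits.* Put $q=P^-/P^+<1$. The unstopped score ever falls $j$ below its current value with probability $q^j$, and it reaches every higher value almost surely. So a sale at score $r$ is the last one at that score with probability $P^+(1-q)=\gamma$. Hence
$$V(r)\le\frac1\gamma,\qquad \sum_{r<0}V(r)\le\frac1\gamma\sum_{j\ge1}q^j=\frac{P^-}{\gamma^2}.$$
We also have
$$\frac{\kappa A_1}{\gamma}=\frac\alpha\nu,\qquad\frac{\kappa c_M}\gamma=\frac\beta n\le\frac\beta\nu,\qquad\rho_t\le A_t+c_M. \tag{9}$$
The second term of (8) is therefore at most $(\alpha+\beta)P^-/(\gamma\nu)$.

*The first term on $\mathcal E$.* Write $x_t=x_t(\pi(t-1))$. The optimal cost is at most $A_t$, the cost of level $0$. So whenever $x_t<1$,
$$\rho_t\le A_t(e^{x_t}-1)\le2A_tx_t .$$
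We split the rounds with $x_t>0$ into three groups.

1. Rounds with $x_t<\eta$ occur at stars with $\sigma_k<\eta$. The quantity $\kappa V(t-1)A_t$ is $\alpha$ times the fraction of $\mathbb E[T(s)]$ spent at score $t-1$. These rounds contribute at most $2\alpha\eta\,\omega(\eta)$.

2. For rounds with $\eta\le x_t<1$, let $H(x)=\#\{t:x_t\ge x\}$ and $\mu_m=\max\{\delta_m,\eta\}$. Theorem 5.2 gives
$$\sum_{t:\,x_t\ge\eta}x_t=\eta H(\eta)+\int_\eta^1H(x)\,dx\le K_0L\sum_m\Big(\frac\eta{\mu_m^2}+\frac{\mu_m-\eta}{\mu_m^2}+\frac1{\mu_m}\Big)=2K_0L\sum_m\frac1{\mu_m}.$$
By (9), these rounds contribute at most $\frac{4K_0L}\nu\sum_m\alpha/\mu_m$.

3. By Theorem 5.2, at most $K_0L(M+1)$ rounds have $x_t=1$. By (9), each contributes at most $(\alpha+\beta)/\nu$.

*The first term off $\mathcal E$.* We always have $\kappa\sum_tV(t-1)\rho_t\le\alpha+\beta$. So the complement of $\mathcal E$ contributes at most $6(\alpha+\beta)/n^2\le6(\alpha+\beta)/\nu$.

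Adding these bounds, and using $\mu_m\le1$ and $5K_0+6\le10^7$, proves the inequality. Finally, $\min_m\delta_m=\min_k\sigma_k$, so $\omega(\min_m\delta_m)=0$. □

**Proof of Corollary 6.2.** By (1) and (3), $\nu=\Theta(n)$ and $L=O(\ln n)$.

(a) Take $\eta=\min_m\delta_m$ and use $\delta_m\le1$.

(b) If $ML\le n$, take $\eta=\sqrt{ML/n}$ and use $\omega\le1$. Otherwise use $\operatorname{Reg}\le\alpha+\beta$.

(c) Split $(0,d_M]$ into $Q=\lceil(n/L)^{1/3}\rceil$ intervals of equal length. Keep level $0$ and the highest level in each interval that contains one. This leaves $v$, $\nu$ and $\beta$ unchanged.

Rounding a level up to a kept level does not lengthen the expected wait, and it costs at most $pd_M/Q$ per sale. So the best mechanism on the kept levels loses at most $\kappa\,\mathbb E[N]\,pd_M/Q=\beta/Q$. Part (b), applied to the kept levels, adds $O(\sqrt{QL/n})$. Both terms are $O((\ln n/n)^{1/3})$.

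(d) Since $v=\frac{\alpha}{1-\alpha}u\lambda_0P_0\,n/\nu$, all $A_t$ lie in a compact subset of $(0,\infty)$ that does not depend on $n$. On this set, the derivative (6) is bounded away from zero for each pair $j>m$. Also, $\ln A_t$ falls by $\Omega(1/n)$ from each star to the next.

So only $O(\eta n+1)$ stars have $|D_{A_t}(j,m)|<\eta$ for some pair $j>m$. These include all stars with $\sigma_k<\eta$. By the bounds on $V$, each star takes an $O(1/n)$ fraction of $\mathbb E[T(s)]$. Hence $\omega(\eta)=O(\eta+1/n)$. For large $n$, take $\eta=(L/n)^{1/3}$ in Theorem 6.1. □
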